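# The Price of Unknown Transitions for Partially-Observed Reward States in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning with partially observed reward states (PORRL) add a term for learning the transitions to a term for learning the rewards. We ask whether the second term can be improved to the best regret attainable when the transitions are known. We first show that it cannot. For a class of parallel combination locks, under cardinal or dueling feedback, the regret is $O(K)$ if the transitions are known and $O(\sqrt{SAT})$ if the rewards are known. If neither is known, it is $\Omega(SAK)$, for $K$ as large as $(T/SA)^{2/3}$.

We then show that this factor is tight for layered tabular models. A black-box reduction, valid for every reward class and feedback law, converts known-transition regret $R_F(T)$ into regret
$$(1+\varepsilon)R_F(T)+\widetilde O(SA)\,R_F(\lceil\varepsilon T\rceil)+\widetilde O\big(\mathrm{poly}(S,A,1/\varepsilon)\sqrt T\big).$$
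Rates therefore carry over, while burn-in costs are multiplied by $\widetilde\Theta(SA)$ in the worst case. The main tool is an exact simulation of a chosen kernel from episodes of an unknown one. Finally, we show that no such reduction exists for general convex classes of transitions.

## 1 Introduction

An agent that learns from human feedback faces two unknowns: how the environment moves and what the human wants. The PORRL model of Kausik et al. (2024) keeps them apart. Observed states follow a Markov kernel, while rewards depend on a hidden internal state and hence on the whole history. Their algorithm POR-UCRL has regret
$$\widetilde O\Big(\Big(pS\sqrt{HA}+\sum\nolimits_{h}\sqrt{d_{E,h}\,d_{C,h}}\Big)\sqrt T\Big).$$
The sum runs over the $p$ steps with feedback, and $d_{E,h},d_{C,h}$ are the eluder and covering dimensions of the reward class. Their generic guarantees for cardinal and dueling feedback have the same shape, a transition term $C_P$ plus a reward term $C_F$.

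The reward term can be very loose, as their combination lock example shows. Finer dimensions can reduce it, but no regret bound can go below the minimax regret with the kernel known in advance. This suggests a question that does not depend on any choice of dimension:

> *Can the reward term be improved all the way to the known-transition minimax regret? If not, what is the price of not knowing the transitions?*

**Contributions:**

- **The two costs do not add:** In Section 3.1, we construct a PORRL problem whose minimax regret is $\Omega(SA)$ times the sum of its known-transition and known-reward regrets. This holds for both kinds of feedback.
- **Structured transitions can change the exponent:** In Section 3.2, we give a convex transition class on $O(\log T)$ states. The two regrets above are $O(1)$ and $O(\sqrt T)$, but the minimax regret is $\Omega(T^{2/3})$.
- **A matching reduction:** In Section 4, we reduce unknown tabular transitions to known ones, with no assumption on the reward class. The factor $SA$ is tight up to logarithms, and it multiplies only the regret over a short horizon.
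- **Exact simulation:** We produce an arbitrarily long stream of episodes with exactly the law of a chosen nearby kernel, while discarding only a small fraction of the real episodes.

### 1.1 Related Work

**Trajectory-level feedback.** Efroni et al. (2021), Chatterji et al. (2021), Saha et al. (2023), Wang et al. (2023) and Kausik et al. (2024) handle unknown transitions for rewards that are linear, generalized linear, or of bounded eluder dimension. Unknown transitions have also been studied for other specific models, such as adversarial Markovian losses (Li and Tsuchiya, 2026). The decision-estimation coefficient (Foster et al., 2021) applies to arbitrary classes, but its upper bounds pay for the complexity of estimating the model. Our bounds contain no such quantity.

**Exploration and restarts.** Reward-free exploration (Jin et al., 2020) learns transitions well enough to plan for a reward revealed later. Here the reward must be learned interactively and with low regret. Our layer-by-layer warm-up follows Qiao et al. (2022), and restarting when counts double goes back to Jaksch et al. (2010).

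The closest algorithm is that of Cassel et al. (2024). From it we take the idea of restarting a logarithmic ensemble of randomly perturbed learners after a warm-up. Their learners are specific policy optimization routines for linear rewards, whereas ours are arbitrary. Chen et al. (2024) give a black-box reduction whose base learner already handles unknown transitions. Our lower bound is similar in spirit to lower bounds on policy switches (Bai et al., 2019).

**Exact sampling.** We use the estimator of Huber (2013), whose relative error has a known distribution. Updating that distribution by Bayes' rule is a form of the classical fiducial argument. Exact sampling also enables the black-box reductions of Dughmi et al. (2017) in mechanism design.

## 2 Defining the Price of Unknown Transitions

### 2.1 Kernels and Reward Models

The state space is divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $H\ge2$. There are $S$ states in total and $A$ actions. A *row* is a pair $z=(s,a)$ with $s\notin\mathcal S_H$. An *edge* of this row is a pair $x=(z,s')$ with $s'$ in the next layer. Let $E\le S^2A$ be the number of edges.

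A kernel $P$ gives each row a distribution on its edges. The class $\mathcal P$ contains all such kernels, except in Section 3.2.

In each round, the learner chooses a *decision* $\boldsymbol\pi$ consisting of $b$ history-dependent policies. Here $b=1$ for cardinal feedback and $b=2$ for dueling feedback. It observes the resulting independent trajectories $\boldsymbol\tau\sim P^{\boldsymbol\pi}$ and feedback $o$. The learner may randomize, so we take policies to be deterministic without loss of generality.

**Definition 1.** A *reward model* $f$ specifies a total reward $f(\tau)\in[0,1]$ for each trajectory and a feedback law $e_f(\cdot\mid\boldsymbol\tau)$ for each tuple of $b$ trajectories. A *reward class* $\mathcal F$ is any set of reward models.

Every PORRL problem with bounded rewards has this form after rescaling. Let $f(\tau)$ be the expected total reward given $\tau$, and let $o$ collect all intermediate feedback. Internal states may be stochastic and link functions may be nonlinear.

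### 2.2 Three Minimax Regrets

Let $V(P,f,\boldsymbol\pi)$ be the expected total reward, averaged over the $b$ policies. Define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_\pi V(P,f,\pi)-V(P,f,\boldsymbol\pi_t)\Big).$$
This is the expected cardinal regret when $b=1$ and the expected dueling regret when $b=2$. We compare
$$R_F(T)=\sup_{P}\inf_{\rm Alg}\sup_{f}\mathrm{Reg}(T),\qquad R_P(T)=\sup_{f}\inf_{\rm Alg}\sup_{P}\mathrm{Reg}(T),\qquad R(T)=\inf_{\rm Alg}\sup_{P,f}\mathrm{Reg}(T).$$
Only the reward is unknown in $R_F$, and only the kernel is unknown in $R_P$. Clearly $R\ge\max(R_P,R_F)$. The ideal additive guarantee would be $R=\widetilde O(R_P+R_F)$.

## 3 Lower Bounds for PORRL

### 3.1 The Two Costs Do Not Add

Consider about $SA$ doors. Each door is reached with its own probability and carries its own lock with $K$ possible keys. The agent is rewarded for reaching a door and entering the correct key.

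An agent that knows the probabilities opens only the lock on the best door. An agent that knows the keys can compare doors cheaply, because all doors are nearly equally good. An agent that knows neither needs about $K$ trials per door to compare them, and each trial has constant cost until that door's lock is open.

**Theorem 1 (Parallel Combination Locks).** *Let $A\ge2$, $K\ge4$ and $S\ge2\lceil\log_2K\rceil+4$ be integers. For either kind of feedback, there is a PORRL problem with at most $S$ states, a deterministic binary internal state and one feedback step, such that for all $T\ge K$,*
$$R_F(T)\le2K,\qquad R_P(T)=O(\sqrt{SAT}),\qquad R(T)\ge2^{-11}\min\Big\{SAK,\ \frac{T}{\sqrt K}\Big\}.$$

Taking $K=\lfloor(T/SA)^{2/3}\rfloor$ and $T\ge(SA)^7$ gives
$$R(T)=\Omega(SA)\cdot\big(R_P(T)+R_F(T)\big).$$
The example satisfies Assumption 1 of Kausik et al. (2024). It is consistent with their upper bound, whose reward term pays for every lock.

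### 3.2 Structured Transition Classes

Kausik et al. (2024) also extend their additive bound to general transition classes. There the gap can be a power of $T$.

**Theorem 2 (Convex Transition Classes).** *For every $T\ge512$, there is a cardinal PORRL problem with two actions, $O(\log T)$ states and a convex class $\mathcal P$ such that*
$$\sup_tR_F(t)\le4,\qquad R_P(T)=O(\sqrt T),\qquad R(T)\ge T^{2/3}/512.$$

In this example, the kernel narrows the keys worth trying to at most two, but it can only be measured by taking costly actions. Both theorems are proved in Appendix A.

## 4 Unknown to Known Transition Reduction

### 4.1 Why Plugging In an Estimate Is Not Enough

Suppose that for every kernel $Q$ we have a *base learner* with regret at most $R_F$ on $Q$. It is natural to estimate $P$ by some $Q$ and run the corresponding learner. There are three challenges.

- **The data have the wrong law.** The guarantee covers only episodes drawn from $Q$, and small errors accumulate over $T$ rounds. Ordinary rejection sampling would require knowing $P$.
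- **Some rows are rarely reached.** They cannot be estimated, so $Q$ must make them unreachable without making any trajectory much more likely.
- **The base learner need not explore the kernel.** If $Q$ undervalues the best policy, the base learner may never play it. We cannot add a bonus, because the modified reward may leave $\mathcal F$.

### 4.2 Reducing to Known Transitions

For the first challenge, we compute a statistic $G_x$ for each relevant edge such that $\xi_x=P(x)G_x$ has a known Gamma law. The unknown probability $P(x)$ is thus traded for a hidden variable $\xi_x$ with a correct prior.

We then reject episodes with probabilities that depend on $G$ and on the posterior of $\xi$. The likelihood of everything we keep involves $P$ only through $\xi$, so the posterior can be maintained exactly. The accepted episodes have exactly the law that the base learner expects.

A Doob transform resolves the second challenge, and a short stage with perturbed kernels resolves the third. Appendix B gives the full algorithm.

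> **Algorithm 1: Reduction from Unknown to Known Transitions**
>
> 1. **Warm up.** Estimate all frequently reachable edges to small relative error.
> 2. **Draw** the statistics $G_x$.
> 3. **Explore** for $\lceil\varepsilon T\rceil$ rounds with base learners for randomly perturbed estimates of $P$. Restart them whenever a row count reaches a power of two.
> 4. **Commit** to one estimate and run its base learner without restarts.

**Theorem 3 (Reduction Regret).** *There is a universal constant $C$ such that, for every reward class, either kind of feedback and every $\varepsilon\in(0,1]$,*
$$R(T)\le(1+\varepsilon)R_F(T)+C\min\Big\{SAL^2R_F(\lceil\varepsilon T\rceil),\ (SAEL)^{1/3}T^{2/3}\Big\}+\frac{CEL^2}{\varepsilon^3}\sqrt{SAH^3T},$$
*where $L=\ln(11ET^2)$.*

**Corollary 1 (Rates Carry Over).** *Suppose that $R_F(t)\le Dt^\omega+K$ for all $t\le T$, with $D,K\ge0$ and $\omega\in[1/2,1]$. Then*
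$$R(T)\le3DT^\omega+O(SAL^2K)+\mathrm{poly}(S,A,L)\sqrt T.$$

**Corollary 2 (The Factor $SA$ Is Tight).** *Let $S,A,K$ be as in Theorem 1, with $S^3\sqrt{AT}\le K\le(T/SA)^{2/3}$. Among problems with at most $S$ states, $A$ actions and $R_F(T)\le2K$, the supremum of $R(T)$ is $\Omega(SAK)$ and $O(SAK\log^2(SAT))$.*

The exponent $2/3$ in this range cannot be increased. By the second term in the minimum of Theorem 3, $R(T)=O(R_F(T))$ once $R_F(T)$ exceeds $\mathrm{poly}(S,A,L)\,T^{2/3}$.

**Remark 1 (Comparison to past results).** Theorem 3 gives polynomial guarantees for classes on which dimension-based bounds are exponential. Let the first $n$ actions, taken in singleton layers, select one of $2^n$ locks. Lock $i$ pays if a known nonempty event $\phi_i$ then occurs and the final actions spell its key. The argument of Appendix A.1 gives $R_F\le2K$, so $R(T)=\widetilde O(SAK+\mathrm{poly}(S,A)\sqrt T)$. Yet the eluder dimension and log-covering number are both at least $2^n$, because the keys vary independently.

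**Remark 2 (Stationary kernels).** Theorem 1 also holds for the class of all stationary kernels on $S\ge8$ states, with no upper limit on $K$. Merge the final singleton layers into one state; the proof is unchanged. Theorem 3 applies to a stationary kernel after unrolling it into $SH$ states. It then requires base learners for time-dependent kernels.

## 5 Conclusions and Future Work

We have determined how far the reward term in layered tabular PORRL can be improved, up to logarithms and an additive term of order $\sqrt T$.

- A known-transition rate can replace the eluder term, for any reward class and either kind of feedback.
- A known-transition burn-in cost may have to be paid once per state-action pair.
- For structured transition classes, a known-transition guarantee may not transfer at all.

Several questions remain. Our additive polynomial is not optimized, and it is larger than the transition term of POR-UCRL. We do not know whether base learners for stationary kernels alone suffice in the stationary setting. Finally, we make no claim of computational efficiency for the posterior updates.

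## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.
- A. Cassel, H. Luo, A. Rosenberg and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024.
- N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
- M. Chen, A. Pacchiano and X. Zhang. State-free reinforcement learning. arXiv:2409.18439, 2024.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
- Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
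- M. Huber. An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin. arXiv:1309.5413, 2013.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- C. Kausik, M. Mutti, A. Pacchiano and A. Tewari. A theoretical framework for partially-observed reward states in RLHF. arXiv:2402.03282, 2024.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
- A. Saha, A. Pacchiano and J. Lee. Dueling RL: Reinforcement learning with trajectory preferences. AISTATS, 2023.
- Y. Wang, Q. Liu and C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.

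## Appendix A: Proofs for the Lower Bounds

### A.1 Proof of Theorem 1

**Construction.** Let $d$ be the largest integer with $2^{d+1}\le S/2$, and let $\ell=\lceil\log_2K\rceil$. The first $d+1$ layers form a complete binary tree. They are followed by a layer $\{+,-\}$, then $\ell$ singleton *key layers*, then a final singleton layer. There are $2^{d+1}+\ell+2\le S$ states. The leaves have $m=2^dA\ge SA/8$ rows.

For each leaf row $i$, let $\gamma_i$ be the state-action path that descends to its leaf, takes its action and arrives at $+$. The descent uses action $0$ for left and action $1$ for right. Two such paths first differ in an action, so a policy is consistent with at most one of them.

Fix $K$ binary strings of length $\ell$ as keys. For each vector $\kappa$ of $m$ keys, set $f_\kappa(\tau)=1$ if $\tau$ begins with some $\gamma_i$ and its actions in the key layers spell $\kappa_i$. Otherwise set $f_\kappa(\tau)=0$. This bit is the internal state at step $H$.

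Cardinal feedback is $f_\kappa(\tau)$. In a duel, $\tau_1$ wins with probability $(1+f_\kappa(\tau_1)-f_\kappa(\tau_2))/2$.

**Known transitions.** Fix any kernel. Let $v$ be the largest probability with which any $\gamma_i$ can be completed. The optimal value is $v$. The learner always attempts a maximizing path, so each round costs at most $v$.

With cardinal feedback, it enters a surviving key. It discards that key if the path is completed and the feedback is $0$. A round with a wrong key discards it with probability $v$, and a round with the right key costs nothing. The regret is therefore at most $K$.

With dueling feedback, it enters two different surviving keys while at least two remain, and then uses the last key twice. It discards a key whose trajectory completes the path and loses. The right key is never discarded. While two keys remain, some wrong key is discarded with probability at least $v/2$ per round. The regret is at most $2K$.

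**Known rewards.** The $m$ paths with their correct keys are the arms of a bandit with observed rewards, and one arm is optimal. Such bandits admit regret $O(\sqrt{mT})$ (Audibert and Bubeck, 2009). In a duel, play the same arm twice.

**Both unknown.** Start with cardinal feedback. Draw the keys independently and uniformly. Put $n=\lfloor K/2\rfloor$ and $\epsilon=1/(4\sqrt K)$.

Under $P_0$, action $0$ moves left in the tree and every other action moves right. Each leaf row leads to $+$ with probability $1/2$. The kernel $P_j$ raises this probability to $1/2+\epsilon$ in row $j$.

Each round *pulls* one leaf row $i$. Call the pull *right* if the policy is consistent with $\gamma_i$ and would enter $\kappa_i$ after $+$. Any other pull is *wrong* and has value $0$. We may tell the learner after each round whether its pull was right, since this can only help.

Call a pull of $i$ *blind* if it is among the first $n$ pulls of $i$ and no earlier pull of $i$ was right. At a blind pull, $\kappa_i$ is uniform on at least $K/2$ untried keys. The pull is thus right with conditional probability at most $2/K$.

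Let $U_i$ count the blind pulls of $i$, and let $B_i$ be the event that $i$ is pulled at least $n$ times. On $B_i$, either some blind pull is right or $U_i=n$. Hence, under $P_0$,
$$\Pr\nolimits_0(B_i)\le\Big(\frac2K+\frac1n\Big)\mathbb E_0U_i\le\frac2n\,\mathbb E_0U_i.$$
A blind pull is wrong with probability at least $1/2$, and it then costs $1/2$. The regret under $P_0$ is therefore at least
$$\frac14\sum_i\mathbb E_0U_i\ge\frac n8\sum_i\Pr\nolimits_0(B_i).$$
Either this is at least $mn/32\ge SAK/768$, or some $j$ has $\Pr_0(B_j)<1/4$.

In the second case, $B_j$ is determined by the first $n$ outcomes of row $j$ and by randomness with the same law under $P_0$ and $P_j$. The KL divergence for these outcomes is at most $4n\epsilon^2\le1/8$. Pinsker's inequality gives $\Pr_j(B_j)\le1/2$.

Outside $B_j$, at least $T-n\ge T/2$ rounds cost at least $\epsilon$ each. The regret under $P_j$ is thus at least $T/(16\sqrt K)$.

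Finally, two cardinal rounds can simulate one duel and incur exactly twice its regret. The dueling bound follows with an additional factor $1/2$. ∎

### A.2 Proof of Theorem 2

**Construction.** Put $\epsilon=T^{-1/3}$, $\ell=\lceil\log_2T\rceil$ and $W=512\ell$. There is a set $\mathcal C\subset\{\pm1\}^W$ of $2^\ell$ words, each summing to zero, with pairwise inner products at most $W/8$. Indeed, draw words $(y,-y)$ with $y$ uniform. By Hoeffding's inequality, each pair fails with probability at most $e^{-W/256}<4^{-\ell}$.

Use $\ell+1$ singleton layers, a layer of $W$ states and a final singleton layer. The first $\ell$ actions name a word. The next action is *safe* or *risky*. The safe row is uniform, and the risky row is
$$P_\vartheta(s)=\frac{1+\epsilon\vartheta(s)}W,\qquad\vartheta\in\mathrm{conv}(\mathcal C\cup\{0\}).$$

A safe play always earns $1/2+\epsilon/4$. Under $f_v$, for $v\in\mathcal C$, a risky play earns $1$ if it names $v$ and reaches a state with $v(s)=1$. Otherwise it earns $0$. The class also contains $f_\emptyset$, under which all risky plays earn $0$. Feedback is Bernoulli with mean equal to the reward.

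**One unknown.** Under $f_v$, the risky play naming $v$ has value $1/2+\epsilon\langle\vartheta,v\rangle/(2W)$. It beats the safe play only if $\langle\vartheta,v\rangle>W/2$. This forces $v$ to have weight above $3/8$ in a fixed convex representation of $\vartheta$, so at most two words qualify.

A learner that knows $\vartheta$ tries each qualifying word $w$ until it sees a state with $w(s)=1$. The feedback then reveals whether $w$ is correct. This takes at most four rounds in expectation, after which the learner plays optimally.

A learner that knows the reward faces a two-armed bandit, so $R_P(T)=O(\sqrt T)$.

**Both unknown.** Let $n=\lfloor1/(32\epsilon^2)\rfloor\ge T^{2/3}/64$. Suppose that under $(P_0,f_\emptyset)$ the learner makes at least $n$ risky plays with probability at least $1/4$. Then its regret is at least $n/8$, as required.

Otherwise, let $B_v$ be the event that there are fewer than $n$ risky plays and none names $v$. By averaging, some $v$ has $\Pr(B_v)\ge\frac34(1-n/2^\ell)\ge\frac58$.

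Now replace $P_0$ by $P_v$. Only the first $n$ risky outcomes matter for $B_v$, and their KL divergence is at most $n\epsilon^2\le1/32$. By Pinsker's inequality, $B_v$ still has probability at least $1/2$. Replacing $f_\emptyset$ by $f_v$ does not change this probability, because the two agree until a risky play names $v$.

Under $(P_v,f_v)$, every round on $B_v$ costs at least $\epsilon/4$. The regret is at least $T^{2/3}/8$. ∎

## Appendix B: Details and Proofs for the Reduction

### B.1 The Algorithm

Fix the true pair $(P,f)$ and omit $f$ from values. Write $\Delta_Q(\boldsymbol\pi)=\max_\pi V(Q,\pi)-V(Q,\boldsymbol\pi)$. For a vector $y$ indexed by edges, $y(\boldsymbol\tau)$ is the product of its entries along $\boldsymbol\tau$, with multiplicity.

For each kernel and horizon $t$, fix a base learner with regret at most $R_F(t)$ for every reward model. If the infimum is not attained, allow a slack and send it to zero. Only finitely many kernels can arise below, so this choice raises no measurability issue.

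Set
$$M=\lceil6L\rceil,\quad\beta=\frac{\varepsilon}{100H},\quad\lambda=\frac{16M\sqrt E}{\varepsilon},\quad k=\Big\lceil\frac{3L}{\beta^2}\Big\rceil,\quad k_0=\Big\lceil\frac{4(1+\lambda)^2L}{\beta^2}\Big\rceil,\quad c=\frac1{1+\varepsilon/2}.$$
Let $N$ be an integer with $40Ek_0/\varepsilon\le N\le T$, chosen in Appendix B.5. Put $\eta=4Ek_0/N\le\varepsilon/10$.

In Steps 1 and 2, a dueling learner plays the same policy twice and ignores the second trajectory. If an instruction is undefined, the algorithm continues arbitrarily. This will happen only on a failure event.

**Step 1: Warm-up.** We build a substochastic kernel $\bar P$ layer by layer, viewing missing mass as killing the trajectory. Let $\bar d^\pi(z)$ be the probability that $\pi$ reaches row $z$ under $\bar P$. It depends only on earlier layers.

For each row $z$ in the current layer, play a maximizer $\pi_z$ of $\bar d^\pi(z)$ for $N$ rounds. *Record* the successor at each visit to $z$ in these rounds. Let $n_0(z)$ and $n_0(x)$ be the resulting row and edge counts.

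An edge is *trusted* if $n_0(x)\ge k_0$, and then $\bar P(x)=n_0(x)/n_0(z)$. Otherwise $\bar P(x)=0$. Let $\mathcal T$ be the set of trusted edges. A row is *active* if it has a trusted edge.

Define $\psi=1$ on the last layer, and recursively
$$\psi(s)=\min_a\sum_{s'}\bar P(s'\mid s,a)\psi(s').$$
By dynamic programming, $1-\psi(s)$ is the largest probability of being killed from $s$. For $\theta\in\mathbb R^{\mathcal T}$ and $x=(z,s')$, define
$$Q_\theta(x)=\frac{\mathbf 1\{x\in\mathcal T\}\,e^{\theta(x)}\psi(s')}{Z_\theta(z)},$$
where $Z_\theta(z)$ normalizes the row. Rows with $Z_\theta(z)=0$ are made uniform.

Let $\bar\theta=\ln\bar P$ on $\mathcal T$. Let $\mathrm{clip}$ be coordinatewise projection onto $[\bar\theta-2\beta,\bar\theta+2\beta]$. Given recorded counts $n\ge n_0$, define on $\mathcal T$
$$\hat\theta(x)=\ln\frac{n(x)}{n(z)},\qquad u(x)=2\sqrt{\frac{L}{n(z)\bar P(x)}}.$$
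Since $n(z)\bar P(x)\ge k_0$, we always have $(1+\lambda)u\le\beta$.

**Step 2: Gamma statistics.** For each trusted edge $x=(z,s')$ in turn, play $\pi_z$ until $x$ occurs $k$ times. These rounds are not recorded. Draw an independent $\mathrm{Exp}(1)$ variable at each visit to $z$, and let $G_x$ be their sum divided by $k$.

A geometric sum of exponentials is exponential. So, given Step 1, the variables $\xi_x=P(x)G_x$ are independent Gamma variables with shape and rate $k$ (Huber, 2013). Initialize $\nu$ as this product law conditioned on the box $[e^{-\beta},e^\beta]^{\mathcal T}$.

**The subroutine $\mathrm{Simulate}(Q,\boldsymbol\pi)$.** Let $\mu(\boldsymbol\tau)=\int y(\boldsymbol\tau)\,\nu(dy)$. Play $\boldsymbol\pi$, observe $(\boldsymbol\tau,o)$, and accept with probability
$$\alpha(\boldsymbol\tau)=\frac{c\,Q(\boldsymbol\tau)G(\boldsymbol\tau)}{\mu(\boldsymbol\tau)},$$
read as $0$ when $Q(\boldsymbol\tau)=0$. Then multiply $\nu(dy)$ by
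$$y(\boldsymbol\tau)\quad\text{if accepted},\qquad\quad1-c\sum_{\boldsymbol\tau'}Q^{\boldsymbol\pi}(\boldsymbol\tau')\frac{y(\boldsymbol\tau')}{\mu(\boldsymbol\tau')}\quad\text{if rejected},\tag{1}$$
and renormalize. All calls share the same $\nu$. A base learner receives $(\boldsymbol\tau,o)$ only on acceptance. Otherwise its decision stays pending.

**Step 3: Exploration.** This step lasts $T_1=\lceil\varepsilon T\rceil$ rounds. It is divided into epochs, and an epoch ends when the recorded count of an active row reaches a power of two.

At the start of an epoch, compute $\hat\theta$ and $u$, and freeze them. Draw independent uniform $\sigma_1,\dots,\sigma_M\in\{\pm1\}^{\mathcal T}$, and set $\sigma_{M+j}=-\sigma_j$. For each $j\le2M$, start a base learner with horizon $T_1$ for
$$Q_j=Q_{\mathrm{clip}(\hat\theta+\lambda\sigma_j\odot u)}.$$

In round $t$, let $\boldsymbol\pi_{t,j}$ be the pending decision of learner $j$. Choose $j$ uniformly and toss a fair coin.

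- On heads, call $\mathrm{Simulate}(Q_j,\boldsymbol\pi_{t,j})$ for learner $j$.
- On tails, play $\boldsymbol\pi_{t,j}$ and record every transition of one trajectory, chosen uniformly in advance.

**Step 4: Commitment.** Let $\hat Q=Q_{\mathrm{clip}(\hat\theta)}$, with $\hat\theta$ from the last epoch. Run its base learner with horizon $T$ through $T$ calls to Simulate.

The full procedure is longer than $T$ rounds. Per-round regret is nonnegative, so stopping it at round $T$ can only reduce the regret.

### B.2 Bounding the Warm-Up Error

Call a binomial count $Y$ with mean $m$ *typical* if $|Y-m|\le\sqrt{2mL}+L$. By Bernstein's inequality, this fails with probability at most $2e^{-L}$. A typical count satisfies
$$m/2-2L\le Y\le3m/2+2L.\tag{2}$$

The recorded successors of a row, padded with independent draws, are i.i.d. Let $\mathcal E_1$ be the event that, for every edge and every $n\le2T$, its count among the first $n$ successors of its row is typical.

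Let $q_z$ be the probability that $\pi_z$ visits $z$ under $P$, and let $q_x=q_zP(x)$. Let $\mathcal E_0$ be the event that:

- the condition in $\mathcal E_1$ holds at $n=n_0(z)$;
- every row and edge count $n_0(y)$ is typical for $\mathrm{Bin}(N,q_y)$;
- $\xi\in[e^{-\beta},e^\beta]^{\mathcal T}$.

The Chernoff bound for either Gamma tail at $y$ is $e^{-k(y-1-\ln y)}$. Hence $\Pr(|\ln\xi_x|>\beta)\le2e^{-k\beta^2/3}\le2e^{-L}$. A union bound gives
$$\Pr\big((\mathcal E_0\cap\mathcal E_1)^c\big)\le(4ET+6E)e^{-L}.\tag{3}$$

Let $\theta^\star=\ln P$ on $\mathcal T$. Let $d^\pi(z)$ be the probability under $P$ that $\pi$ reaches $z$ along trusted edges. Let $E_z$ be the number of edges of $z$.

**Lemma 1 (Warm-Up).** *On $\mathcal E_0$, the following hold for every policy $\pi$.*

1. *We have $|\bar\theta-\theta^\star|\le\beta$. Moreover, $|\hat\theta-\theta^\star|\le u$ for the counts $n_0$, and on $\mathcal E_1$ for all later counts.*
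2. *Trusted edges have $q_x\ge k_0/(2N)$. Active rows have $d^\pi(z)\le4n_0(z)/N$.*
3. *We have $P^\pi(\tau\not\subset\mathcal T)\le\eta$ and $1-\psi(s_1)\le\eta$.*

*Proof.* For a trusted edge, (2) gives $n_0(z)P(x)\ge k_0/2$ and $Nq_x\ge k_0/2$. For $n\ge n_0(z)$, put $y=\sqrt{L/(nP(x))}\le0.1$. A typical frequency has relative error at most $1.52y$, so its logarithm has error at most $1.8y\le\beta$. In particular, $\bar P\le e^\beta P$, which gives $1.8y\le u(x)$. This proves part 1.

On trusted paths, $P$ and $\bar P$ agree up to a factor $e^{\beta H}$. The choice of $\pi_z$ therefore gives
$$\max\{d^\pi(z),\bar d^\pi(z)\}\le e^{2\beta H}q_z\le\tfrac43q_z.$$
By (2), every row or edge $y$ has $Nq_y\le3\max\{n_0(y),k_0\}$. This proves part 2.

An untrusted edge $x$ is the first untrusted edge of a trajectory with probability $d^\pi(z)P(x)\le\frac43q_x\le4k_0/N$. Summing over edges proves the first claim of part 3.

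Under $\bar P$, the missing mass of row $z$ is at most $E_zk_0/\max\{n_0(z),k_0\}$. Any policy is therefore killed at $z$ with probability at most $4E_zk_0/N$. Summing over rows proves the second claim. ∎

### B.3 Bounding Kernel Deviations

Let $P^\circ=Q_{\theta^\star}$, and let $g_\pi$ be the gradient of $\theta\mapsto V(Q_\theta,\pi)$ at $\theta^\star$. For the counts defining $u$, put
$$B(\pi)=L\sum_{z\text{ active}}\frac{E_z\,d^\pi(z)}{n(z)}\le\frac{4EL}N,\tag{4}$$
where the inequality holds on $\mathcal E_0$ by Lemma 1. Extend $d$, $g$ and $B$ to decisions by averaging.

**Lemma 2 (Kernel Deviations).** *On $\mathcal E_0$, the following hold for every policy $\pi$ and decision $\boldsymbol\pi$.*

1. *If $\|\theta-\theta^\star\|_\infty\le3\beta$, then $Q_\theta^\pi(\tau)\le e^{0.18\varepsilon}P^\pi(\tau)\mathbf 1\{\tau\subset\mathcal T\}$. This covers every clipped $\theta$.*
2. *$|V(P^\circ,\boldsymbol\pi)-V(P,\boldsymbol\pi)|\le2H\eta$.*
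3. *If $\theta=\theta^\star+\delta$ with $|\delta|\le ru$ and $r\le1+\lambda$, then*
$$|V(Q_\theta,\boldsymbol\pi)-V(P^\circ,\boldsymbol\pi)|\le r\sqrt{5B(\boldsymbol\pi)},\qquad|V(Q_\theta,\boldsymbol\pi)-V(P^\circ,\boldsymbol\pi)-\langle g_{\boldsymbol\pi},\delta\rangle|\le\eta.$$

*Proof of part 1.* For $z=(s,a)$, we have $Z_\theta(z)\ge e^{-4\beta}\psi(s)$. Since $\psi(s_1)>0$, a trajectory of $Q_\theta$ uses only trusted edges and states with $\psi>0$. Along it,
$$Q_\theta(x)\le e^{7\beta}P(x)\frac{\psi(s')}{\psi(s)}.$$
The product telescopes. The likelihood ratio is at most $e^{7\beta H}/(1-\eta)\le e^{0.18\varepsilon}$.

*Proof of part 2.* Since $Z_{\theta^\star}\le1$ and $\psi\le1$, both trajectory laws dominate the measure $P^\pi(\tau)\mathbf 1\{\tau\subset\mathcal T\}\prod_{h\ge2}\psi(s_h)$. Their total variation distance is thus at most
$$\eta+\sum_{h\ge2}\mathbb E_{P^\pi}\big[\mathbf 1\{\tau\subset\mathcal T\}(1-\psi(s_h))\big].$$
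In the $h$-th term, change the law of the first $h-1$ edges to $\bar P$, at a cost of a factor $e^{\beta H}$. What remains is at most the probability of being killed when following $\pi$ to layer $h$ and the worst policy afterwards. That probability is at most $\eta$, so the total is at most $2H\eta$.

*Proof of part 3.* By averaging and Jensen's inequality, it suffices to treat one policy. For $t\in[0,1]$, let $\varphi(t)=V(Q_{\theta^\star+t\delta},\pi)$, and let $\ell_t$ be the log-probability of the trajectory under this kernel. The support does not depend on $t$.

The derivative $\ell_t'$ sums the values $\delta(x)$ along the trajectory, each centered within its row. These are martingale differences, and $-\ell_t''$ is the sum of their conditional variances. By part 1,
$$\mathbb E(\ell_t')^2=\mathbb E(-\ell_t'')\le\mathbb E\sum_{x\in\tau}\delta(x)^2\le1.2\sum_{x=(z,s')\in\mathcal T}d^\pi(z)P(x)\delta(x)^2\le5r^2B(\pi).$$

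Now $\varphi'=\mathbb E[f\ell_t']$ and $\varphi''=\mathbb E[f(\ell_t')^2]-\mathbb E[f\cdot(-\ell_t'')]$. Since $0\le f\le1$, we get $|\varphi'|\le r\sqrt{5B(\pi)}$ and $|\varphi''|\le5r^2B(\pi)$. By (4), the Taylor remainder is at most $10(1+\lambda)^2EL/N\le\eta$. ∎

### B.4 Showing That the Simulation Is Exact

Condition on the data from Step 1 and on $\mathcal E_0$. The *public history* contains the signs, the base learners' random seeds, and the choices of learner, coin and recorded trajectory. It also contains the recorded transitions and the output of each call to Simulate. That output is either an accepted pair $(\boldsymbol\tau,o)$ or the symbol "reject".

The public history excludes Step 2 and the contents of rejected rounds. All kernels, decisions and epoch boundaries are functions of it.

**Lemma 3 (Exact Simulation).** *Given the public history, a call to $\mathrm{Simulate}(Q,\boldsymbol\pi)$ accepts with probability $c$. Given acceptance, its output has law $Q^{\boldsymbol\pi}(\boldsymbol\tau)\,e_f(do\mid\boldsymbol\tau)$.*

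*Proof.* Both $\xi$ and the support of $\nu$ lie in $[e^{-\beta},e^\beta]^{\mathcal T}$, and $\boldsymbol\tau$ has at most $2H$ edges. By Lemma 2,
$$\alpha(\boldsymbol\tau)=c\,\frac{Q(\boldsymbol\tau)}{P(\boldsymbol\tau)}\,\frac{\xi(\boldsymbol\tau)}{\mu(\boldsymbol\tau)}\le c\,e^{0.36\varepsilon+4\beta H}=c\,e^{0.4\varepsilon}\le1.$$
So $\alpha$ is a valid probability.

We show by induction that $\nu$ is the conditional law of $\xi$ given the public history. This holds initially, by the conditioning on $\mathcal E_0$. Public observations outside Simulate have conditional laws that do not depend on $\xi$, so they preserve the claim.

Given the public history and $\xi$, a call accepts $(\boldsymbol\tau,o)$ with law
$$P^{\boldsymbol\pi}(\boldsymbol\tau)\,\alpha(\boldsymbol\tau)\,e_f(do\mid\boldsymbol\tau)=c\,Q^{\boldsymbol\pi}(\boldsymbol\tau)\,\frac{\xi(\boldsymbol\tau)}{\mu(\boldsymbol\tau)}\,e_f(do\mid\boldsymbol\tau).\tag{5}$$
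It rejects with the remaining probability. As functions of $\xi$, these likelihoods are proportional to the factors in (1). The update is therefore Bayes' rule, which completes the induction.

Integrating (5) against $\nu$ replaces $\xi(\boldsymbol\tau)/\mu(\boldsymbol\tau)$ by $1$. This proves the lemma. ∎

**Lemma 4 (Regret of a Simulated Learner).** *Suppose a base learner for kernel $Q$ and horizon $T'$ is kept for at most $T'$ rounds. Suppose it receives an accepted outcome with conditional probability $\rho$ in each round. Then its pending decisions satisfy $\mathbb E\sum_t\Delta_Q(\boldsymbol\pi_t)\le R_F(T')/\rho$.*

*Proof.* Let $U_t\ge0$ be the expected remaining regret if the learner were continued on $(Q,f)$, given its seed and the outcomes it has received. Its initial expectation is at most $R_F(T')$. By Lemma 3, in each round in which the learner is kept, $U_t$ decreases by $\rho\Delta_Q(\boldsymbol\pi_t)$ in conditional expectation. Summing over rounds proves the claim. ∎

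### B.5 Putting It All Together

Write $\Delta=\Delta_{P^\circ}$, and let $\pi^\circ$ be optimal for $P^\circ$. By Lemma 2, $\Delta_P\le\Delta+4H\eta$. Until the final tally, expectations are conditioned as in Appendix B.4.

**The exploration budget.** For round $t$ of Step 3, define
$$X_t=\frac1{2M}\sum_{j=1}^{2M}\Big(\Delta_{Q_j}(\boldsymbol\pi_{t,j})+(1+\lambda)\sqrt{5B(\boldsymbol\pi_{t,j})}\Big),$$
where $B$ uses the frozen counts of the current epoch.

Counts are at most $2T$, so there are at most $1+SA\log_2(2T)\le2SAL$ epochs. Lemma 4 applies to each base learner with $\rho=c/(4M)\ge1/(6M)$.

A row $z$ is recorded in round $t$ with probability at least half the average of $d^{\boldsymbol\pi_{t,j}}(z)$ over $j$. Its current count is less than twice its frozen count. The reciprocals of its frozen counts, summed over the rounds in which it is recorded, thus total at most $2\sum_{n\le2T}1/n\le2L$. It follows that
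$$\mathbb E\sum_t\frac1{2M}\sum_jB(\boldsymbol\pi_{t,j})\le4EL^2.$$
By Cauchy–Schwarz,
$$\mathbb E\sum_tX_t\le12M\,SAL\,R_F(T_1)+(1+\lambda)L\sqrt{20ET}.\tag{6}$$

**Exploration makes good policies well estimated.** For each epoch, define
$$\Psi=\max_\pi\Big\{\frac\lambda4\|g_\pi\odot u\|_2-\Delta(\pi)\Big\}\ge0.$$
Let $\pi^\dagger$ be a maximizer. It is determined before the signs are drawn.

For a fixed vector $w$, we have $\mathbb E\langle w,\sigma\rangle^4\le3\|w\|_2^4$. The Paley–Zygmund inequality then gives $\Pr(|\langle w,\sigma\rangle|\ge\|w\|_2/2)\ge3/16$. So, except with probability $e^{-L}$, some $j\le2M$ satisfies
$$\langle g_{\pi^\dagger},\sigma_j\odot u\rangle\ge\tfrac12\|g_{\pi^\dagger}\odot u\|_2.$$
Let $\mathcal E_2$ be the event that this holds in every epoch. By (3), $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ fails with probability at most $11ETe^{-L}=1/T$. Inequalities (7)–(10) below hold on $\mathcal E$, where clipping has no effect.

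By Cauchy–Schwarz and the definitions of $\Psi$ and $\lambda$, every policy satisfies
$$|\langle g_\pi,\hat\theta-\theta^\star\rangle|\le\sqrt E\,\|g_\pi\odot u\|_2\le\frac{\varepsilon}{4M}\big(\Delta(\pi)+\Psi\big).\tag{7}$$

Take the index $j$ supplied by $\mathcal E_2$. Since $\sqrt E\le\lambda/4$, the first inequality in (7) and Lemma 2 give
$$V(Q_j,\pi^\dagger)\ge V(P^\circ,\pi^\dagger)+\frac\lambda4\|g_{\pi^\dagger}\odot u\|_2-\eta=V(P^\circ,\pi^\circ)+\Psi-\eta.$$
In every round $t$ of the epoch, Lemma 2 also gives
$$V(Q_j,\pi^\dagger)\le V(Q_j,\boldsymbol\pi_{t,j})+\Delta_{Q_j}(\boldsymbol\pi_{t,j})\le V(P^\circ,\pi^\circ)+2MX_t.$$
Together these yield
$$\Psi\le2MX_t+\eta.\tag{8}$$

**Regret of Step 3.** For each $j$,
$$\Delta(\boldsymbol\pi_{t,j})\le\big[V(P^\circ,\pi^\circ)-V(Q_j,\pi^\circ)\big]+\Delta_{Q_j}(\boldsymbol\pi_{t,j})+\big[V(Q_j,\boldsymbol\pi_{t,j})-V(P^\circ,\boldsymbol\pi_{t,j})\big].$$
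Average over $j$. The last two terms average to at most $X_t$. In the linearization of the first term, the signs cancel in pairs. By (7), its average is at most $\varepsilon\Psi/(4M)+\eta$. Using (8),
$$\frac1{2M}\sum_j\Delta(\boldsymbol\pi_{t,j})\le2X_t+2\eta.\tag{9}$$

**Regret of Step 4.** The vector $u$ never increases, so neither does $\Psi$. Averaging (8) over Step 3 shows that the last epoch has
$$\Psi\le\frac{2M}{T_1}\sum_tX_t+\eta.$$
Apply (7) and Lemma 2 to $\pi^\circ$ and to an arbitrary decision $\boldsymbol\pi$. This gives
$$\Delta(\boldsymbol\pi)\le\Delta_{\hat Q}(\boldsymbol\pi)+\frac{\varepsilon}{4M}\big(\Delta(\boldsymbol\pi)+2\Psi\big)+2\eta.$$
Rearranging and using $T_1\ge\varepsilon T$, the decisions $\boldsymbol\pi_i$ of Step 4 satisfy
$$\sum_{i=1}^T\Delta(\boldsymbol\pi_i)\le\frac1{1-\varepsilon/4}\sum_{i=1}^T\Delta_{\hat Q}(\boldsymbol\pi_i)+\frac43\sum_tX_t+4T\eta.\tag{10}$$
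By Lemma 4 with $\rho=c$, the first term on the right has expectation at most
$$\frac{1+\varepsilon/2}{1-\varepsilon/4}R_F(T)\le(1+\varepsilon)R_F(T).$$

**Proof of Theorem 3.** Step 1 takes at most $SAN$ rounds. When the Step 1 conditions in $\mathcal E_0$ hold, Step 2 takes at most $\sum_{x\in\mathcal T}k/q_x\le2NkE/k_0\le N$ rounds in expectation.

The expected regret of a round in Step 3 equals that of the average over $j$. Failures of $\mathcal E$ contribute at most $2$ in total. The right-hand sides of (9) and (10) are nonnegative, so we may drop the indicators of $\mathcal E_1$ and $\mathcal E_2$ before taking expectations. We obtain
$$R(T)\le2+2SAN+11HT\eta+(1+\varepsilon)R_F(T)+48M\,SAL\,R_F(T_1)+4(1+\lambda)L\sqrt{20ET}.$$

Choose
$$N=\Big\lceil\frac{40}\varepsilon\sqrt{\frac{HEk_0T}{SA}}\Big\rceil.$$
Since $k_0=O(EH^2L^3/\varepsilon^4)$ and $SA\le2E$, we have $SAN=O(\varepsilon^{-3}EL^2\sqrt{SAH^3T})$.

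If $SAN\ge T$, the theorem follows from $R(T)\le T$. Otherwise $N\le T$ and $N^2\ge1600Ek_0N/\varepsilon^2$, so $N$ is admissible. Also $HT\eta\le SAN$, and the last term of the regret bound is $O(EL^2\sqrt T/\varepsilon)$. This proves the bound with the first term of the minimum.

For the second term, skip Step 3 and use $\hat\theta=\bar\theta$. By Lemma 2 with $r=1$ and (4), every decision satisfies
$$\Delta_P\le\Delta_{\hat Q}+2\sqrt{20EL/N}+4H\eta.$$
Lemma 4 now gives
$$R(T)\le2+2SAN+(1+\varepsilon)R_F(T)+2T\sqrt{20EL/N}+4HT\eta.$$
Take $N$ to be the larger of its previous value and $\lceil(T\sqrt{EL}/(SA))^{2/3}\rceil$. The case $SAN\ge T$ is again immediate, and otherwise the claimed bound follows by substitution. ∎

**Proof of Corollary 1.** Assume $C\ge1$ and take $\varepsilon=\frac12(CSAL^2)^{-2}$. If $\varepsilon T<1$, then $R(T)\le T\le\mathrm{poly}(S,A,L)$. Otherwise $\lceil\varepsilon T\rceil\le2\varepsilon T$, and
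$$CSAL^2\cdot D(2\varepsilon T)^\omega\le DT^\omega.$$
Apply Theorem 3, using $H\le S$ and $E\le S^2A$. ∎

**Proof of Corollary 2.** The upper limit on $K$ gives $SAK\le T/\sqrt K$, so Theorem 1 supplies the lower bound. For the upper bound, take $\varepsilon=1$ in Theorem 3 and use
$$E\sqrt{SAH^3T}\le S^4A^{3/2}\sqrt T\le SAK.\qquad∎$$
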